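\documentclass[12pt]{article}

\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{enumitem}
\usepackage{titlesec}
\usepackage{hyperref}

\titlelabel{\thetitle. }
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\alg}{\texttt{alg}\xspace}
\newcommand{\TTL}{\textsf{TTL}\xspace}
\newcommand{\PSPACE}{\textsf{PSPACE}\xspace}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}[1]{\mathbb{P}[#1]}
\newcommand{\Ex}[1]{\mathbb{E}[#1]}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\push}{\mathrm{push}}
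\newcommand{\test}{\mathrm{test}}

\begin{document}

\title{How Hard Is It to Avoid a Random Catastrophe in Parallel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    We are given $m$ processors and the running time distribution of a
    Las Vegas algorithm, as a finite table of integer times and
    rational probabilities. The task is to schedule independent runs,
    in discrete time, so as to minimize the expected time until one of
    them succeeds. For one processor it is optimal to repeat a single
    cutoff. For several processors, Luby and Ertel (1994) got within a
    constant factor of the optimum, and its complexity was left open.

    We show that a $(1+\eps)$-optimal schedule can be computed in time
    $2^{\poly(1/\eps)}$ times a polynomial in the input length, for
    any $m$, whether or not runs may be paused and resumed. When $m$
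    is part of the input, there is no fully polynomial approximation
    scheme in either model, unless $\mathsf{P}=\mathsf{NP}$. Without
    pausing, and with $m$ given in unary, comparing the optimum with a
    given number is \PSPACE-complete. With pausing, an optimal
    schedule for just \emph{two} processors can simulate any counter
    machine. Consequently, it is undecidable whether two distributions
    have the same optimal expected time, and whether a finite cache of
    suspended runs suffices to attain the optimum.
\end{abstract}

\section{Introduction}

A Las Vegas algorithm \alg is never wrong, but its running time $X$ is
random, and an unlucky run may go on forever. The usual remedy is to
give each run a \emph{time to live} (\TTL), and to replace it by an
independent run when this time expires. With one processor and a known
distribution there is little to decide. Luby, Sinclair and Zuckerman
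\cite{LSZ93} proved that it is optimal to use the same \TTL again and
again, and this \TTL is easy to compute. In practice, however, one has
$m$ processors, and stops when any of them succeeds. The picture
changes already for $m=2$.

\begin{example}
    Let $X=1$ with probability $1/4$, and $X=3$ otherwise. If both
    processors use \TTL $1$, the expected time is $16/7\approx 2.29$.
    If both use \TTL $3$, it is $17/8\approx 2.13$, and \TTL $2$ is
    worse still. If one uses \TTL $1$ and the other uses \TTL $3$, it
    is $1+9/16+27/64\approx 1.98$.
\end{example}

Thus, although the runs are independent and identically distributed,
the processors should be coordinated. We ask how hard it is to
coordinate them well.

\paragraph{The input.}
We are given $m$, integer times $1\le s_1<\cdots<s_n$, and positive
rationals $p_i=\Prob{X=s_i}$. With the remaining probability
$X=\infty$. Time is discrete, so all decisions are made at whole
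seconds. Starting, stopping and resuming a run take no time.

\paragraph{The two models.}
In the \emph{stop and restart} model, a run that is interrupted is
lost. In the \emph{pause and resume} model, it may be stored and
continued later, on any processor. The \emph{cache size} of a schedule
is the largest number of runs that are ever waiting to be resumed at
the same time. It may be infinite.

\paragraph{Relevant literature.}
Restart strategies go back to Alt \emph{et al.} \cite{AGMKW96} and
Luby \emph{et al.} \cite{LSZ93}. For unknown distributions, see also
Scaman \cite{Sca23}. The parallel problem is due to Luby and Ertel
\cite{LE94}, who approximated the optimum within a constant factor,
and observed that computing it appears to be difficult. This question
was recalled recently by Ashur and Har-Peled \cite{AH25}, who also
proposed keeping a cache of suspended runs. Their strategies were
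tested, on many threads, in \cite{AAH25}. To our knowledge, neither an
approximation scheme nor a hardness result was known for the parallel
problem.

Finkelstein \emph{et al.} \cite{FMR03} search for optimal pause and
resume schedules of finitely many processes on one processor. Lorenz
\cite{Lor19} proves hardness for one processor when the distribution
is described succinctly. Our distributions are listed explicitly.
Related control problems are known to be hard: restless bandits are
\PSPACE-hard \cite{PT99}, and stochastic scheduling on parallel
machines is $\#\mathsf{P}$-hard \cite{MPUZ26}. Those problems have
many different arms or jobs in which to encode an instance. Here, all
the runs are copies of one algorithm, and they give no feedback before
the final success.

\paragraph{Our contribution.}
Let $\Opt$ be the optimal expected time, in the model under
discussion.
\begin{enumerate}[label=(\Roman*),itemsep=2pt]
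    \item \textsf{Approximation scheme}. In both models, a schedule
    with expected time at most $(1+\eps)\Opt$ can be computed in time
    $2^{\poly(1/\eps)}$ times a polynomial in the input length, even
    if $m$ and the times are given in binary. See
    Theorem~\ref{thm:ptas}.

    \item \textsf{No fully polynomial scheme}. In both models, if $m$
    is part of the input, the dependency on $1/\eps$ cannot be made
    polynomial unless $\mathsf{P}=\mathsf{NP}$. See
    Theorem~\ref{thm:fptas}.

    \item \textsf{The exact optimum}. In the stop and restart model,
    with $m$ given in unary, deciding if $\Opt\ge\theta$ is
    \PSPACE-complete. Optimal schedules may require exponentially long
    periods. See Theorem~\ref{thm:pspace}.

    \item \textsf{Caching}. In the pause and resume model with $m=2$,
    it is undecidable whether two distributions have the same optimum,
    and whether some optimal schedule has finite cache size. See
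    Theorem~\ref{thm:undec}. In contrast, the schedule of (I) needs a
    cache of size only $O(m/\eps^8)$.
\end{enumerate}

All the lower bounds come from one construction
(Lemma~\ref{lem:compile}). A coarse staircase in the distribution
forces the processors to work in synchronized rounds. Much smaller
ripples are then added to the staircase. Their first order effects
cancel. Their second order effect charges each round a quadratic
function, of our choice, of the numbers of running copies of each age.
This is enough to program the scheduler. Beyond that we borrow two
classical ideas: periodic constraint systems express polynomial space
\cite{Orl81}, and Petri nets with priorities simulate counter machines
\cite{Hac76}.

\section{Basic properties}

\paragraph*{Settings and basic definitions.}
A \emph{schedule} specifies, for each second $t=1,2,\ldots$, at most
$m$ runs to be executed. In the stop and restart model, the seconds
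given to a run must be consecutive. The \emph{age} $w_j(t)$ of run $j$
is the number of seconds it has received by time $t$. Let $T$ be the
first time at which the age of some run reaches its running time.
Before time $T$ a simulator learns nothing, except that it has not
succeeded. Hence an adaptive randomized simulator is merely a
distribution over schedules, and it is enough to study schedules.

Let $S(w)=\Prob{X>w}$ and $g(w)=-\ln S(w)\in[0,\infty]$. The
\emph{hazard} of a schedule is $H(t)=\sum_j g(w_j(t))$. By
independence,
\begin{equation*}
    \Prob{T>t}=\prod_j S(w_j(t))=e^{-H(t)}
    \qquad\text{and}\qquad
    \Ex{T}=\sum_{t\ge0}e^{-H(t)}.
\end{equation*}
Up to renaming runs, there are finitely many choices in each second.
So the space of schedules is compact, $\Ex{T}$ is lower semicontinuous
on it, and an optimal schedule exists. One can always abandon all runs
and begin again, which gives the following.

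\begin{observation}
    \label{obs:fresh}
    An optimal schedule satisfies $\Ex{T-t\mid T>t}\le\Opt$ whenever
    $\Prob{T>t}>0$.
\end{observation}

The next lemma is a version of the constant factor approximation of
\cite{LE94}.

\begin{lemma}[Proof in Appendix~\ref{app:scale}]
    \label{lem:scale}
    Let $L=\min_i s_i/(1-S(s_i)^m)$. In both models,
    $\Opt\le L\le4\Opt$.
\end{lemma}

\section{An approximation scheme}

We first move an optimal schedule onto a coarse time grid, and then
group its runs into a few identical bundles. What remains can be found
by exhaustive search.

Assume that $q=1/\eps\ge4$ is an integer, and set
\begin{equation*}
    \eta=\ceil{L/q^7},\qquad \sigma=q^4\eta,\qquad
    \delta=q^6\eta,\qquad h=q^8\eta,\qquad \gamma=q^{-9}.
\end{equation*}
Let $\Lambda=4\delta$ if $\eta>1$, and $\Lambda=0$ otherwise. Since
$L\ge1$, we have
\begin{equation}
    \label{eq:params}
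    qL\le h\le2q^8L,\qquad \Lambda\le8\eps L,\qquad \eta-1\le\eps L.
\end{equation}
Cut the first $h'=h+\Lambda\le2h$ seconds into $K=h'/\eta\le2q^8$
\emph{cells} of length $\eta$.

\subsection{Moving to a grid}

Let $w^*\in\{1,\ldots,\sigma\}$ maximize $g(w)/w$, and let $\rho$ be
the maximum. A \emph{burst} is a sequence of $\floor{\sigma/w^*}$ runs
with \TTL $w^*$. Its length $\sigma'$ satisfies
$\sigma/2\le\sigma'\le\sigma$. We credit a burst with hazard
$\rho\sigma'$ once it is complete, and with nothing before that. This
only underestimates the true hazard.

\begin{defn}
    A \emph{job} is a run or a burst. A \emph{grid schedule} gives
    each of its jobs a nonempty set of cells, with at most $m$ jobs in
    each cell. In the stop and restart model, the cells of a job must
    be consecutive. The \emph{type} of a job is its kind (run or
    burst) together with its set of cells.
\end{defn}

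\begin{lemma}
    \label{lem:grid}
    For any schedule with hazard $H$, there is a grid schedule in the
    same model whose hazard $H'$ satisfies $H'(t+\Lambda)\ge H(t)$ for
    all $t\le h$.
\end{lemma}

\begin{proof}
    Truncate the schedule at time $h$. If $\eta=1$ we are done.
    Otherwise, call a run \emph{short} if it receives at most $\sigma$
    seconds in total, and \emph{long} if it receives more. At any
    time, the hazard of the short runs is at most $\rho$ times the
    work spent on them.

    \emph{Stop and restart.} Each run can be kept on one processor,
    and we treat the processors separately. Let $y(t)$ be the number
    of seconds, up to time $t$, that the processor does not spend on
    long runs. Keep its long runs, in order, and replace everything
    else by bursts. Specifically, a long run that started at time $s$
    is preceded by $\ceil{y(s)/\sigma'}$ bursts in total, and there
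    are $\ceil{y(h)/\sigma'}$ bursts overall. Execute these jobs back
    to back.

    Every long run is delayed by less than $\sigma$. Next, consider
    burst number $i=\ceil{y(t)/\sigma'}$. A long run that precedes it
    has $y(s)<y(t)$, so it originally ended by time $t$. Thus this
    burst is complete by time $t-y(t)+i\sigma'<t+\sigma$, and the
    first $i$ bursts have hazard at least $\rho\,y(t)$. Hence, the new
    hazard at time $t+\sigma$ is at least the old hazard at time $t$.

    The processor has at most $2h/\sigma+1\le3q^4$ jobs. Rounding
    their lengths up to multiples of $\eta$ adds a delay of at most
    $3\sigma$. The total delay is at most $4\sigma\le\Lambda$.

    \emph{Pause and resume.} Cut $[0,h]$ into $q^2$ phases of length
    $\delta$. If a phase spends $y$ work on short runs, replace this
    work by $\ceil{y/\sigma'}\le2mq^2+1\le mq^4$ new bursts. There are
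    at most $mh/\sigma=mq^4$ long runs. Round the time that each job
    receives in the phase up to a multiple of $\eta$. Now each job
    receives at most $\delta$, and the total is at most
    $m\delta+\sigma+2mq^4\eta\le m(\delta+3\sigma)$.

    Fill the processors one after the other, wrapping around as in
    McNaughton's rule \cite{McN59}. This packs the phase into time
    $\delta+3\sigma$ using whole cells, and no job gets two processors
    at once. Phase $i$ now ends by time $i\delta+3\delta$. For
    $i=\ceil{t/\delta}$, we get
    $H(t)\le H(i\delta)\le H'(i\delta+3\delta)\le H'(t+\Lambda)$.
\end{proof}

\subsection{Bundling the jobs}

Let $\mu=\max(1,\floor{\gamma m/(2K)})$. A \emph{bundle} consists of
$\mu$ jobs of the same type.

\begin{lemma}
    \label{lem:bundle}
    For any grid schedule with hazard $H'$, there is a grid schedule
    in the same model, made of at most $4K^2/\gamma$ bundles, whose
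    hazard $H''$ satisfies
    $e^{-H''(i\eta)}\le e^{-H'(i\eta)}+2\gamma$ for $i=0,\ldots,K$.
\end{lemma}

\begin{proof}
    A grid schedule has at most $Km$ jobs, and $m/\mu\le4K/\gamma$. So
    the bound on the number of bundles is automatic, and the claim is
    trivial if $\mu=1$.

    Otherwise, map each type to a vector in $\mathbb{R}^{2K}$. The
    first $K$ coordinates indicate its cells. The last $K$ are its
    hazards at the ends of the $K$ cells, each capped at $1/\gamma$.
    By Carath\'eodory's theorem for cones, the sum of the vectors of
    all the jobs is a nonnegative combination of at most $2K$ of them.
    If a type has coefficient $z$, take $\ceil{(1-\gamma)z/\mu}$
    bundles of it. Each cell then holds at most
    $(1-\gamma)m+2K\mu\le m$ jobs. At the end of each cell,
    $H''\ge(1-\gamma)\min(H',1/\gamma)$. The claim follows from
    $e^{-1/\gamma}\le\gamma$ and the weighted AM--GM inequality, which
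    gives
    \begin{equation}
        \label{eq:amgm}
        e^{-(1-\gamma)y}\le e^{-y}+\gamma\qquad\text{for }y\ge0.
    \end{equation}
\end{proof}

\subsection{The algorithm}

\begin{theorem}
    \label{thm:ptas}
    In both models, given the distribution, $m$, and $\eps>0$, one can
    compute a periodic schedule with expected time at most
    $(1+\eps)\Opt$, and a $(1+\eps)$-approximation of $\Opt$. This
    takes $2^{\poly(1/\eps)}$ times a polynomial in the input length,
    where all numbers are in binary. The schedule is described by
    $\poly(1/\eps)$ bundles, and its cache size is $O(m/\eps^8)$.
\end{theorem}

\begin{proof}
    There are at most $2^{K+1}$ types, so we can enumerate all grid
    schedules with at most $4K^2/\gamma$ bundles in time
    $2^{O(K^3/\gamma)}$. Repeating a candidate with hazard $H''$
    forever, with fresh runs, takes expected time at most
    \begin{equation*}
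        V=\frac{\eta\sum_{i=0}^{K-1}e^{-H''(i\eta)}}{1-e^{-H''(h')}}.
    \end{equation*}
    We output the candidate that minimizes $V$. It has at most $Km$
    jobs per period, which bounds the cache size.

    Apply Lemmas~\ref{lem:grid} and \ref{lem:bundle} to an optimal
    schedule. Since $H'$ is nondecreasing, and by \eqref{eq:params},
    the numerator of the resulting candidate is at most
    \begin{equation*}
        2\gamma h'+(\eta-1)+\sum_{t=0}^{h'}e^{-H'(t)}
        \le2\gamma h'+(\eta-1)+\Lambda+\Opt\le\Opt+17\eps L.
    \end{equation*}
    By Markov's inequality,
    $e^{-H'(h')}\le e^{-H(h)}\le\Opt/h\le\eps$. So the denominator is
    at least $1-3\eps$. By Lemma~\ref{lem:scale},
    $\Opt\le V\le(1+O(\eps))\Opt$, and it remains to rescale $\eps$.

    Polynomially many bits of precision suffice. We need $L$ only up
    to a constant factor. By \eqref{eq:amgm}, we need the values of
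    $g$ and $\rho$ only up to a factor $1-\gamma$, and the
    exponentials only up to an additive $\gamma$.
\end{proof}

\section{Programming with a distribution}

\subsection{A token game}

Consider \emph{places} $0,1,\ldots,N$. Place $0$ has an unlimited
supply of tokens, and the others start empty. In each round
$k=0,1,\ldots$ the player picks $m$ distinct tokens from the places
$0,\ldots,N-1$, and advances each by one place. This \emph{move} is
recorded by a vector $x_k\in\mathbb{Z}_{\ge0}^N$ of sum $m$, where
$x_k(b)$ tokens go from place $b-1$ to place $b$. A \emph{play} is an
infinite sequence of moves.

In the \emph{pause game}, tokens that are not advanced stay where they
are. In the \emph{restart game} they are lost (except at place $0$).
So the plays of the restart game are the sequences of moves with
\begin{equation}
    \label{eq:legal}
    x_0=(m,0,\ldots,0)\qquad\text{and}\qquad
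    x_{k+1}(b+1)\le x_k(b)\quad\text{for }1\le b<N.
\end{equation}

To relate this to schedules, fix an integer $M$, and cut time into
\emph{rounds} of $M$ seconds. \emph{Stage} $b$ of a run, for
$1\le b\le N$, takes it from age $(b-1)M$ to age $bM$. A round is
\emph{aligned} if $m$ runs each execute one whole stage in it. A
schedule is aligned if all its rounds are. Viewing a run of age $bM$
as a token at place $b$, the aligned schedules of each model are the
plays of the corresponding game.

\subsection{Compiling a quadratic cost}

Let $A$ be an $r\times N$ integer matrix with entries in $[-a,a]$,
where $a\ge1$ is an integer. Let $\lambda\in(0,1)$ be rational. Set
\begin{equation*}
    M=4r+1,\quad Z=4amM,\quad U=\frac{M}{1-\lambda^m},\quad
    \frac1\xi=\left\lceil
        \frac{8MZ^3U^2}{(1-\lambda)^2\lambda^m}\right\rceil,\quad
    \Gamma=r(am)^2+1.
\end{equation*}

\begin{lemma}
    \label{lem:compile}
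    In time polynomial in $m,r,N,a$ and the bit length of $\lambda$,
    one can compute a distribution on $\{1,\ldots,NM,\infty\}$, and
    rationals $F_0$ and $\nu\in[\lambda^{2m},\lambda^m]$, such that
    the following holds in both models.
    \begin{enumerate}[label=(\Alph*),itemsep=0pt]
        \item An aligned schedule with play $x_0,x_1,\ldots$ has
        \begin{equation*}
            \Ex{T}=\frac{F_0}{1-\nu}+2\xi^2J,
            \qquad\text{where}\qquad J=\sum_{k\ge0}\nu^kc(x_k).
        \end{equation*}
        Here $c(x)=0$ if $Ax=0$, and
        $\bigl|c(x)-\|Ax\|^2\bigr|\le1/4$ for every move $x$. In
        particular, $0\le c(x)\le\Gamma$.
        \item We have $\Opt\le U$, and every optimal schedule is
        aligned.
    \end{enumerate}
\end{lemma}

\paragraph{The distribution.}
Let $A_i$ be the $i$th row of $A$. Define vectors
$v_0,\ldots,v_M\in\mathbb{Z}^N$ by $v_0=v_M=0$ and
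\begin{equation*}
    (v_{4i-3},\,v_{4i-2},\,v_{4i-1},\,v_{4i})=(A_i,\,-A_i,\,-A_i,\,A_i)
    \qquad\text{for }i=1,\ldots,r.
\end{equation*}
For an age $w=(b-1)M+s$, with $1\le b\le N$ and $0\le s\le M$, let
$G(w)=2aw+v_s(b)$. Then $G(0)=0$ and $0\le G(w)-G(w-1)\le4a$. With
$\alpha=1-\xi$, set
\begin{equation*}
    S(w)=\lambda^{\floor{w/M}}\,\alpha^{G(w)}
    \qquad\text{for }0\le w\le NM,
\end{equation*}
and $S(w)=S(NM)$ for $w>NM$. This is a positive nonincreasing
function, whose values have polynomial bit length. The first factor is
the staircase, and the second carries the ripples.

\begin{proof}[Proof of Lemma~\ref{lem:compile} (A)]
    Let $\nu=(\lambda\alpha^{2aM})^m$. It lies in the claimed range,
    since $\alpha^{2aM}\ge1-2aM\xi\ge\lambda$. For $0\le s<M$, an
    aligned schedule has
    \begin{equation*}
        \Prob{T>kM+s}=\nu^k\alpha^{z_s(x_k)},
        \qquad\text{where}\qquad
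        z_s(x)=2ams+\langle v_s,x\rangle\in[0,Z].
    \end{equation*}
    Put $F(x)=\sum_{s<M}\alpha^{z_s(x)}$, $F_0=F(0)$, and
    $c(x)=(F(x)-F_0)/(2\xi^2)$. This gives the formula for $\Ex{T}$,
    and $c(x)=0$ if $Ax=0$.

    The sign pattern of the vectors $v_s$ gives $\sum_sv_s=0$,
    $\sum_ss\,v_s=0$, and $\sum_s\langle v_s,x\rangle^2=4\|Ax\|^2$.
    Therefore
    \begin{equation*}
        \sum_{s<M}\bigl(z_s(x)-z_s(0)\bigr)=0
        \qquad\text{and}\qquad
        \sum_{s<M}\bigl(z_s(x)^2-z_s(0)^2\bigr)=4\|Ax\|^2.
    \end{equation*}
    For an integer $z\in[0,Z]$, we have
    $0\le1-z\xi+\binom z2\xi^2-\alpha^z\le Z^3\xi^3/6$. Hence
    $F(x)-F_0$ differs from $2\xi^2\|Ax\|^2$ by at most
    $MZ^3\xi^3/6\le\xi^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compile} (B)]
    An aligned schedule has $\Prob{T>t}\le\lambda^{m\floor{t/M}}$, and
    these bounds sum to $U$. So $\Opt\le U$.

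    Suppose that an optimal schedule is not aligned. Condition on
    reaching its first round that is not aligned, and reset the clock
    to $0$ there. At this moment all ages are multiples of $M$. Let
    $W(t)$ be the conditional probability of no success in the next
    $t$ seconds, and let $n(t)$ be the number of stages completed in
    them. We bound $\Sigma=\sum_{t\ge0}\lambda^{n(t)}$ from both
    sides.

    \emph{Upper bound.} Let $\beta=\alpha^{4am}$, so that
    $1-\beta\le4am\xi$ and $\lambda^{n(t)}\le W(t)\beta^{-t}$. By
    Observation~\ref{obs:fresh}, $\sum_{t\ge s}W(t)\le UW(s)$ for all
    $s$. Since $\beta^{-t}=1+(1-\beta)\sum_{s=1}^t\beta^{-s}$, the
    partial sums $Y_\ell=\sum_{t\le\ell}W(t)\beta^{-t}$ satisfy
    \begin{equation*}
        Y_\ell\le U+(1-\beta)\sum_{s=1}^{\ell}\beta^{-s}\,UW(s)
        \le U+(1-\beta)UY_\ell.
    \end{equation*}
    As $(1-\beta)U\le1/2$, the choice of $\xi$ gives
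    \begin{equation}
        \label{eq:upper}
        \Sigma\le U+8am\xi U^2<U+(1-\lambda)^2\lambda^m.
    \end{equation}

    \emph{Lower bound.} Let $C_1\le C_2\le\cdots$ be the completion
    times of the stages. They are all finite, as $\Sigma$ is finite.
    Since $\lambda^{n(t)}=(1-\lambda)\sum_{j:\,C_j>t}\lambda^{j-1}$,
    we have
    \begin{equation}
        \label{eq:prefix}
        \Sigma=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}C_j
        =(1-\lambda)^2\sum_{k\ge1}\lambda^{k-1}(C_1+\cdots+C_k).
    \end{equation}
    The first $k$ stages to be completed need $kM$ work, all of it
    after time $0$. In second $t$, at most
    $\min(m,|\{j\le k:C_j\ge t\}|)$ of them are executed. Summing over
    $t$, we get $C_k+C_{k-1}+\cdots+C_{k-m+1}\ge kM$, where terms with
    nonpositive index are zero. For an aligned schedule
    $C_j=M\ceil{j/m}$, and this is an equality.

    Adding these inequalities for $k,k-m,k-2m,\ldots$, every prefix
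    sum in \eqref{eq:prefix} is at least its value for an aligned
    schedule, and for such a schedule $\Sigma=U$. Moreover, $C_j\ge M$
    for all $j$, and $C_m\ge M+1$ because the first round is not
    aligned. So the prefix sum for $k=m$ is larger by at least $1$.
    Thus $\Sigma\ge U+(1-\lambda)^2\lambda^{m-1}$, contradicting
    \eqref{eq:upper}.
\end{proof}

\section{Hardness}

Since a move has sum $m$, an equation $\langle w,x\rangle=\omega$ is
equivalent to $\langle mw-\omega\mathbf{1},x\rangle=0$. So any system
of linear equations with polynomially bounded integer coefficients can
be written as $Ax=0$, with $a$ polynomially bounded. A move is
\emph{valid} if it satisfies the system.

\begin{lemma}
    \label{lem:gap}
    Let $B,P$ be positive integers, and apply Lemma~\ref{lem:compile}
    with $\lambda=1-1/(20mPB\Gamma)$. If $x_k$ is valid for all
    $k\ge B$, then $J\le B\Gamma$. If every $P$ consecutive moves
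    include an invalid one, then $J\ge4B\Gamma$.
\end{lemma}

\begin{proof}
    The first claim is immediate. For the second, an invalid move
    costs at least $3/4$, and
    $1-\nu^P\le2mP(1-\lambda)=1/(10B\Gamma)$. Thus
    $J\ge\frac34\nu^P/(1-\nu^P)\ge4B\Gamma$.
\end{proof}

\subsection{Following the edges of a circuit}

Consider a circuit of \textsf{NAND} gates with inputs
$u',u\in\{0,1\}^d$. It defines a directed graph on $\{0,1\}^d$, with
an edge $u'\to u$ if the output is $1$.

\begin{lemma}
    \label{lem:circuit}
    Given the circuit, one can compute in polynomial time polynomially
    bounded $m$ and $N$, and a system of equations, such that the
    restart game has the following properties.
    \begin{enumerate}[label=(\Alph*),itemsep=0pt]
        \item If the graph has a cycle (or a loop), then some play is
        valid in all rounds $k\ge N$.
        \item Each move determines a vector $u$. If the moves
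        $k_0,\ldots,k_1$ of a play are valid, then their vectors
        $u_{k_0+1},\ldots,u_{k_1}$ form a walk in the graph.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Take variables $y_1,\ldots,y_K$ and $y'_1,\ldots,y'_K$, with $K$
    even. The first half of $y$ consists of the $d$ bits of $u$, and
    of a value $z$ and a slack $\tilde z$ for each gate. The first $d$
    entries of $y'$ are $u'$. Impose the \emph{complement equations}
    \begin{equation*}
        y_j+y_{j+K/2}=1\qquad\text{and}\qquad y'_j+y'_{j+K/2}=1
        \qquad\text{for }j\le K/2.
    \end{equation*}
    For a gate with inputs $z_1,z_2$, impose $z_1+z_2+2z-\tilde z=2$.
    Over $\{0,1\}$, this determines $\tilde z$, and forces
    $z=\textsf{NAND}(z_1,z_2)$. Finally, set the output to $1$.

    Let $N=3K$ and $m=3K(K-1)/2+2K$. For $j=1,\ldots,K$, write
    \begin{equation}
        \label{eq:embed}
        x(3j-2)=K-j+1,\qquad x(3j-1)=K-j+y_j,\qquad x(3j)=K-j+y'_j.
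    \end{equation}
    The first of these is added to the system. The other two
    \emph{define} $y$ and $y'$ as integer functions of the move $x$.
    So all our equations are equations in $x$. Write $y(k),y'(k)$ for
    the values in round $k$.

    (B) Let $k_0<k\le k_1$. By \eqref{eq:legal},
    $x_k(3j-1)\le x_{k-1}(3j-2)$, so $y_j(k)\le1$ for all $j$. By the
    complement equations, $y(k)$ is Boolean. Similarly,
    $x_k(3j)\le x_{k-1}(3j-1)$, so $y'_j(k)\le y_j(k-1)$ for all $j$.
    By the complement equations, $y'(k)=y(k-1)$. Hence, for
    $k\ge k_0+2$, all the variables are Boolean, and $u_{k-1}\to u_k$
    is an edge.

    (A) Go around the cycle, to get a walk $(u_k)_{k\in\mathbb{Z}}$.
    Get $y(k)$ by evaluating the circuit on $(u_{k-1},u_k)$, and let
    $y'(k)=y(k-1)$. Then \eqref{eq:embed} gives nonnegative vectors
    $\hat x_k$ of sum $m$. They are valid, and satisfy
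    $\hat x_{k+1}(b+1)\le\hat x_k(b)$. To start the play, let
    $x_k(b)=\hat x_k(b)$ for $2\le b\le k+1$, let $x_k(b)=0$ for
    $b>k+1$, and put the remaining tokens in $x_k(1)\ge\hat x_k(1)$.
    This satisfies \eqref{eq:legal}, and $x_k=\hat x_k$ for $k\ge N$.
\end{proof}

\subsection{The exact optimum}

A schedule has \emph{period} $p$ if, from some time on, the multiset
of the ages of the executed runs repeats every $p$ seconds.

\begin{theorem}
    \label{thm:pspace}
    Consider the stop and restart model, with $m$ given in unary.
    \begin{enumerate}[label=(\Alph*),itemsep=0pt]
        \item Deciding whether $\Opt\ge\theta$, for a given rational
        $\theta$, is \PSPACE-complete. It is hard even if the times
        $s_i$ are given in unary.
        \item For every $d$ there is an instance of size $\poly(d)$ in
        which no optimal schedule has a period smaller than $2^d$.
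    \end{enumerate}
\end{theorem}

\begin{proof}
    (A) Membership in \PSPACE is proved in Appendix~\ref{app:member}.
    For hardness, note that it is \PSPACE-hard to decide if the graph
    of a circuit has a cycle. Indeed, let the vertices be the
    configurations of a polynomial space machine, each paired with a
    step counter. Edges follow the machine and increase the counter,
    without overflow. Every accepting configuration has an edge to the
    initial one, with counter $0$. There is a cycle exactly if the
    machine accepts.

    Apply Lemma~\ref{lem:circuit}, and then Lemma~\ref{lem:gap} with
    $B=N$ and $P=2^d+2$. The bit length of $\lambda$ is polynomial. If
    there is a cycle, some play has $J\le B\Gamma$. Otherwise, no walk
    has $2^d+1$ vertices, so no $P$ consecutive moves are valid, and
    every play has $J\ge4B\Gamma$. By Lemma~\ref{lem:compile}, the
    graph is acyclic if and only if
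    $\Opt\ge F_0/(1-\nu)+4\xi^2B\Gamma$.

    (B) Use the same construction for the graph with the edges
    $u\to u+1\pmod{2^d}$. Suppose that an optimal schedule has period
    $p<2^d$. Then its play eventually repeats every $p$ rounds. By
    Lemma~\ref{lem:circuit} (B), the moves of the periodic part cannot
    all be valid. So every $P$ consecutive moves of this part include
    an invalid one, and this part, on its own, has $J\ge4B\Gamma$. A
    fresh start achieves $J\le B\Gamma$, contradicting
    Observation~\ref{obs:fresh}.
\end{proof}

\subsection{No fully polynomial scheme}

\begin{theorem}
    \label{thm:fptas}
    Unless $\mathsf{P}=\mathsf{NP}$, in neither model can $\Opt$ be
    approximated within a factor $1+\eps$ in time polynomial in
    $1/\eps$ and the input length. This holds even if $m$ and the
    times $s_i$ are given in unary.
\end{theorem}

\begin{proof}
    If $B$ and $P$ are polynomially bounded in Lemma~\ref{lem:gap},
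    then so are $U$ and $1/\xi$, as $\lambda^m\ge1/2$. The two cases
    of that lemma then differ in expected time by at least
    $6\xi^2B\Gamma$, which is an inverse polynomial fraction of
    $U\ge\Opt$. So it suffices to make the two cases
    $\mathsf{NP}$-hard to distinguish.

    \emph{Stop and restart.} Given a formula $\varphi$, use the
    circuit that outputs $\varphi(u)$ and ignores $u'$. If $\varphi$
    is satisfiable, the graph has a loop. Otherwise it has no edges.
    Lemma~\ref{lem:circuit} gives the two cases, with $B=N$ and $P=3$.

    \emph{Pause and resume.} We reduce from not-all-equal
    \textsf{3SAT} \cite{Sch78}. Add a private variable $z$ to each
    clause, and let $K$ be the total number of variables. Use stage
    $1$ and one more stage for each literal, so $N=2K+1$, and let
    $m=K+1$. The equations are $x(1)=1$, $x(\ell)+x(\neg\ell)=1$ for
    each variable $\ell$, and $x(\ell_1)+x(\ell_2)+x(\ell_3)+x(z)=2$
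    for each clause $(\ell_1,\ell_2,\ell_3)$. If there is no
    not-all-equal assignment, no move is valid, and we take $P=1$.

    Otherwise there is a valid move $x$, and the move $\bar x$ given
    by the opposite assignment is valid too. Spend at most $B=N^2$
    rounds bringing a token to each of the places $1,\ldots,N-1$, one
    at a time, while the other processors advance fresh tokens. Then
    alternate between $x$ and $\bar x$. Each pair of rounds takes
    exactly one token from each of these places, and brings at least
    one. So this can go on forever.
\end{proof}

\begin{remark}
    Finding a $(1+\eps)$-optimal schedule is no easier, provided that
    its first $t$ seconds can be listed in time polynomial in $t$,
    $1/\eps$ and the input length. On these instances, repeating its
    first $\ceil{2U/\eps}$ seconds gives a $(1+O(\eps))$-optimal
    schedule, whose expected time is easy to compute.
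\end{remark}

\section{Caching runs on two processors}

In the pause game the places can hold any number of tokens, so they
can serve as counters. The difficulty is that tokens move only
forward, along a single path, and only two at a time. Throughout this
section $m=2$, and a move is a pair $\{p,q\}$ of places from which
tokens are advanced (possibly $p=q$).

\subsection{Forcing the greedy play}

Give every pair of distinct places $p,q<N$ a nonnegative integer
\emph{penalty} $\pi(p,q)$. Let $\Delta=N(1+\max\pi)$, and set
$\pi(p,p)=\Delta$. The \emph{greedy play} always makes the available
move of least penalty.

\begin{lemma}
    \label{lem:greedy}
    Given $\pi$, one can compute a distribution with the following
    property. If the greedy play never faces a tie, then the optimal
    pause and resume schedules are exactly the aligned schedules that
    follow it.
\end{lemma}

\begin{proof}
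    Index the columns of $A$ by the places $0,\ldots,N-1$. For each
    pair $p\ne q$, add $\pi(p,q)$ rows with ones in the columns $p$
    and $q$, and zeros elsewhere. Then add rows with a single one,
    until every column has $\Delta$ ones. The move $\{p,q\}$ has
    $\|Ax\|^2=2\Delta+2\pi(p,q)$. Apply Lemma~\ref{lem:compile} with
    $\lambda=1/(2\Gamma)$. A play that first deviates from the greedy
    one in round $k$ pays at least $\frac32\nu^k$ more in that round.
    It saves at most $\nu^{k+1}\Gamma/(1-\nu)<\nu^k$ in all later
    rounds together.
\end{proof}

\subsection{Running a program}

An \emph{instruction} $[p\,|\,q]$ advances a token from place $p$ if
there is one, and from place $q$ otherwise. We write $[p]$ for
$[p\,|\,p]$. In our programs, one of the two places is always nonempty
when the instruction is reached. Let $\push(p,p')$ be the list
$p,p+1,\ldots,p'-1$. If place $p$ is nonempty, advancing from these
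places in order transfers one token from $p$ to $p'$, and changes no
other count.

A \emph{program} is a list $I_0,\ldots,I_{\ell-1}$ of instructions,
executed in an endless loop. Each execution of the list is a
\emph{pass}. The places $0,\ldots,d-1$ hold data, and the places
$d,\ldots,d+\ell-1$ are the \emph{program zone}. Place $N-1=d+\ell$ is
the \emph{archive}. Instructions refer only to data places and to the
archive. The program ends with $\push(0,d)$, and no other instruction
advances from place $d-1$. Set the penalties as follows.
\begin{itemize}[itemsep=0pt]
    \item If $I_i=[p\,|\,q]$, then $\pi(d+i,p)=0$, and $\pi(d+i,q)=1$
    if $q\ne p$.
    \item For $1\le p<d$, let $\pi(0,p)=d+1-p$. This is at least $2$.
    \item All other pairs of distinct places have penalty $d+1$.
\end{itemize}

The greedy play executes the program, without ties. Indeed, the first
move must be $\{0,0\}$. It is followed by
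$\{0,1\},\{0,2\},\ldots,\{0,d-1\}$, which leave one token at place $d$
and some at place $1$. From now on the program zone holds exactly one
token. When this token is at place $d+i$, the only available moves of
penalty below $2$ are those of $I_i$. So the greedy move executes
$I_i$, and advances the token to the next instruction. In the last
move of a pass, this token enters the archive, while $\push(0,d)$
delivers its successor to place $d$.

\subsection{Simulating a counter machine}

We lay out the data places in the following order:
\begin{equation*}
    \underbrace{0}_{\text{source}}\quad
    \underbrace{1}_{\text{junk}}\quad
    \underbrace{2,\ldots,z-1}_{\text{counters}}\quad
    \underbrace{z}_{\text{junk}}\quad
    \underbrace{u,\ldots,u+\kappa}_{\text{runway}}\quad
    \underbrace{d-1}_{\text{junk}}.
\end{equation*}
Here $u=z+1$ and $d-1=u+\kappa+1$. The counters and the runway start
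empty, and the number of tokens in a junk place never matters.

\paragraph{Branching.}
For a counter $c$ and lists of counters $\mathcal{A},\mathcal{B}$, the
statement $\test(c;\mathcal{A};\mathcal{B})$ acts as follows. If
$c>0$, it decrements $c$ and increments the counters in $\mathcal{A}$.
Otherwise, it increments the counters in $\mathcal{B}$. The list
$\mathcal{A}$ may also contain a special item $\star$, which advances
a token from the archive.

To implement it, let $f_1,\ldots,f_\kappa$ be the list $\push(c+1,z)$,
followed by $\push(0,c')$ for each counter $c'\in\mathcal{A}$, and by
the place $N-1$ if $\star\in\mathcal{A}$. Let $e_0,\ldots,e_\kappa$ be
the concatenation of $\push(0,c')$ for $c'\in\mathcal{B}$. Both lists
are padded with zeros. Their unpadded lengths do not depend on
$\kappa$, so one value of $\kappa$ serves all the statements of a
program. The statement consists of $\push(0,u)$, which puts a
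\emph{probe} on the empty runway, followed by
\begin{equation*}
    [c\,|\,u],\qquad
    [u+1\,|\,f_1],\ldots,[u+\kappa\,|\,f_\kappa],\qquad
    [u\,|\,e_0],\ldots,[u+\kappa\,|\,e_\kappa].
\end{equation*}
If $c>0$, the first instruction takes a token from $c$, and the probe
stays at $u$. The second group finds the rest of the runway empty, and
performs $f_1,\ldots,f_\kappa$. The third group only moves the probe
off the runway. If $c=0$, the first instruction advances the probe,
and the second group moves it off the runway. The third group then
performs $e_0,\ldots,e_\kappa$. In both cases the statement has the
stated effect, and the runway is empty again.

\paragraph{The machine.}
A counter machine starts at line $1$ with all counters zero. Each line
either halts, increments a counter and jumps, or tests and decrements
a counter. Whether it halts is undecidable \cite{Min67}. We may assume
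that there is a single halting line. Add a counter $\phi_i$ for each
line $i$, as a flag marking the current line. Let $\phi_{\rm halt}$ be
the flag of the halting line, and let $\iota$ be one more counter. The
program consists of the following statements, followed by
$\push(0,d)$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
    \item $\test(\phi_{\rm halt};\,\phi_{\rm halt},\star;\,\emptyset)$.
    \item $\test(\iota;\,\iota;\,\iota,\phi_1)$. This raises $\phi_1$
    in the first pass, and has no effect later.
    \item For each line $i$ of the form ``increment $c$ and go to
    $j$'', the statement $\test(\phi_i;\,c,\phi_j;\,\emptyset)$.
    \item For each line $i$ of the form ``if $c>0$, decrement $c$ and
    go to $j$, else go to $j'$'', the statements
    \begin{equation*}
        \test(\phi_i;\,\phi_j;\,c),\qquad
        \test(c;\,\phi_j;\,\phi_{j'}),\qquad
        \test(\phi_j;\,\emptyset;\,\emptyset).
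    \end{equation*}
\end{enumerate}
To check (iv), suppose first that $\phi_i=0$. Then $c$ and $\phi_j$
each go up and down once, and nothing changes. If $\phi_i=1$, the
first statement lowers it, and adds a unit to $\phi_j$, which the
third statement removes. The second statement executes the line.

So each pass simulates at least one step, until the machine halts. The
item $\star$ is not executed in the first pass. In pass $i\ge2$, the
archive has received $i-1$ tokens and lost at most $i-2$, so $\star$
is possible when it is needed. We have proved the following.

\begin{lemma}
    \label{lem:machine}
    The greedy play has no ties, and simulates the machine. If the
    machine does not halt, the play never advances a token from place
    $N-1$. If it halts, the play does advance such a token, and the
    sequence of moves is eventually periodic.
\end{lemma}

\begin{theorem}
    \label{thm:undec}
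    In the pause and resume model with two processors, the following
    questions are undecidable.
    \begin{enumerate}[label=(\Alph*),itemsep=0pt]
        \item Do two given distributions have the same optimal
        expected time? This is undecidable even if the second is
        obtained from the first by moving all the mass above some time
        $\tau$ to $\infty$.
        \item Does a given distribution have an optimal schedule with
        finite cache size?
    \end{enumerate}
\end{theorem}

\begin{proof}
    Given a counter machine, let $X$ be the running time provided by
    Lemma~\ref{lem:greedy} for the penalties above.

    (A) Let $\tau=(N-1)M$. Let $X'=X$ if $X\le\tau$, and $X'=\infty$
    otherwise. For $X'$ it is useless to execute a run beyond age
    $\tau$, and a schedule that never does so performs equally on $X$
    and $X'$. So the two optima are equal exactly if some optimal
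    schedule for $X$ never exceeds age $\tau$. By
    Lemmas~\ref{lem:greedy} and \ref{lem:machine}, this happens
    exactly if the machine does not halt.

    (B) First modify the machine. After each of its steps, it
    increments a new counter, transfers the whole content to a second
    new counter, and transfers it back.

    Suppose that the machine does not halt. Then, for every $v$, some
    place holds $v$ tokens at some time, and is empty at a later time.
    All these $v$ runs must be resumed. So every optimal schedule has
    infinite cache size.

    Suppose that it halts. Then the moves are eventually periodic. The
    count of a place cannot decrease over a full period, since it
    stays nonnegative. Hence there is a constant $v$ such that no
    count ever falls more than $v$ below an earlier value. Follow the
    greedy play, always taking from a place the token that arrived
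    there last. Of the tokens lying in a place at any time, at most
    $v+2$ are ever advanced again. This is an optimal schedule with
    finite cache size.
\end{proof}

\section{Conclusions}

The single processor rule of Luby \emph{et al.} has no efficient exact
analogue for many processors, unless $\mathsf{P}=\mathsf{PSPACE}$.
Allowing a cache makes basic questions about the optimum undecidable,
already for two processors. All of this disappears if one accepts a
fixed relative error. Our hard distributions are carefully engineered,
and we make no claim about those that arise in practice.

\paragraph{Open problems.}
The factor $2^{O(1/\eps^{33})}$ in Theorem~\ref{thm:ptas} is far from
practical, and it would be good to improve it. In the stop and restart
model with fixed $m$ and unary times, the linear program of
Appendix~\ref{app:member} has polynomial size. We do not know the
complexity for $m=2$ and binary times. Finally,
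Theorem~\ref{thm:undec} compares two optima. We do not know whether
comparing one pause and resume optimum with a given rational is
decidable.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:scale}}
\label{app:scale}

\begin{proof}
    If all the processors use \TTL $s_i$, then each block of $s_i$
    seconds succeeds with probability $1-S(s_i)^m$. So $\Opt\le L$.

    For the other direction, take an optimal schedule, and let
    $t=\floor{2\Opt}$. By Markov's inequality $\Prob{T>t}\le1/2$, so
    $H(t)\ge\ln2$. The ages at time $t$ sum to at most $mt$. Hence
    some age $w$, with $1\le w\le t$, has $g(w)/w\ge(\ln2)/(mt)$. The
    largest $s_i\le w$ satisfies the same inequality. Therefore
    $1-S(s_i)^m\ge1-2^{-s_i/t}\ge s_i/(2t)$, and $L\le2t\le4\Opt$.
\end{proof}

\subsection{Membership in \PSPACE}
\label{app:member}

We use a result of Lueker, Megiddo and Ramachandran \cite{LMR90}. The
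feasibility of a system of weak linear inequalities with rational
coefficients, and at most two variables per inequality, can be decided
in space polylogarithmic in the length of the system.

In the stop and restart model it never helps to leave a processor
idle. So a schedule is a walk on the vectors of ages
$w\in\{0,\ldots,s_n\}^m$, starting from $0$. The successors of $w$ are
the vectors $w'$ in this set with $w'_i\in\{1,w_i+1\}$ for all $i$.
Such a step fails to succeed with probability
$Q(w')=\prod_iS(w'_i)/S(w'_i-1)$. Consider the system
\begin{equation*}
    f(w)\le1+Q(w')f(w')
    \qquad\text{for every $w$ and every successor $w'$ of $w$.}
\end{equation*}
The optimal expected remaining time is a solution, and it has
$f(0)=\Opt$. Conversely, take any solution, and chain its inequalities
along an optimal schedule. For every $\ell$, this gives
\begin{equation*}
    f(0)\le\sum_{t<\ell}\Prob{T>t}+\Prob{T>\ell}\max_w f(w),
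\end{equation*}
and the right side tends to $\Opt$. Thus $\Opt\ge\theta$ if and only
if the system is feasible together with $f(0)\ge\theta$. Since $m$ is
given in unary, the system has exponential length, and each of its
bits can be computed in polynomial space. Running the algorithm of
\cite{LMR90} on it, and recomputing bits as they are needed, takes
polynomial space. \qed

\end{document}
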